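# On Bounded-Round and Smooth Reductions from NP to Learning and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Can an adaptive reduction base the hardness of improper learning, or the existence of one-way functions, on* **NP***-hardness? For general functions, the known Arthur–Merlin barriers apply to non-adaptive reductions. We give a barrier for adaptive ones. It applies to classical black-box reductions that must be correct with every accurate oracle, efficient or not.*

*Suppose that a language $L$ has such a reduction to agnostic learning, or to inverting an arbitrary polynomial-time function. If the reduction has a constant number of rounds, then $L$ and its complement have two-message quantum Arthur–Merlin games. The same holds for any number of rounds if the reduction is smooth, meaning that its queries are dominated by an efficiently samplable distribution. For* **NP***-hard $L$ we get* $\mathbf{coNP}\subseteq\mathbf{qqQAM}\subseteq\mathbf{QIP}(2)$. *With advice, both results extend to worst-case to average-case reductions for* **NP***, including fully adaptive random-self-reductions with samplable query distributions. We do not obtain a collapse of the Polynomial Hierarchy.*

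*The main step is classical. We express the acceptance probability of the reduction through the maximum output entropy of a randomized circuit.*

## 1. Introduction

A PAC learner and an inverter for a one-way function are both allowed to err on a small fraction of their inputs. A reduction from SAT to either task must therefore decide every formula using an oracle that is only right on average.

There is good evidence that no such black-box reduction can be *non-adaptive*. Feigenbaum and Fortnow [9], Bogdanov and Trevisan [6], and Akavia, Goldreich, Goldwasser and Moshkovitz [2] showed how to turn non-adaptive reductions into Arthur–Merlin proofs of unsatisfiability. Applebaum, Barak and Xiao [3] extended this to learning, for reductions that choose their learning problems in advance and evaluate the hypotheses in a single round.

**Adaptive reductions.** These arguments do not handle a second round of queries. The restriction is significant, since the lattice reductions of Ajtai [1] and of Micciancio and Regev [20] are adaptive. For constantly many rounds, [3] show that a reduction from SAT to learning would turn average-case hardness of **NP** into one-way functions. That would be a breakthrough, but its conclusion is widely expected to be true. It gives no reason to doubt that the reduction exists.

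In this paper we derive an unexpected containment from adaptive reductions. The class involved is $\mathbf{qqQAM}$, the quantum analogue of **AM** introduced by Kobayashi, Le Gall and Nishimura [18]. Arthur sends halves of EPR pairs in place of random bits, and Merlin replies with one quantum message. We have $\mathbf{AM}\subseteq\mathbf{qqQAM}\subseteq\mathbf{QIP}(2)$, and as with **AM**, constantly many further turns add no power [18]. Our results rule out reductions under the following assumption.

**Assumption 1.** $\mathbf{coNP}\not\subseteq\mathbf{qqQAM}$.

It follows from $\mathbf{coNP}\not\subseteq\mathbf{QIP}(2)$, which Chia, Hallgren and Song [8] used against certain non-adaptive quantum reductions.

### 1.1. Our Results

Under Assumption 1, SAT has no constant-round black-box reduction to agnostic learning or to inverting a polynomial-time function. It also has no *smooth* black-box reduction to these tasks, whatever the number of rounds. Nothing is assumed about the range of the function or the sizes of its preimage sets.

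We also allow auxiliary-input functions, with the auxiliary inputs chosen freely by the reduction. The Arthur–Merlin simulation in [3, Appendix C] requires a single fixed auxiliary input. Under the non-uniform version of Assumption 1, the same two kinds of reduction cannot base the average-case hardness of **NP** on its worst-case hardness.

**Limitations.** We obtain $\mathbf{qqQAM}$ where the non-adaptive results obtain **AM**, so we do not subsume those results. We do not cover reductions that have both unrestricted adaptivity and non-smooth queries.

In the learning setting, the reduction may only evaluate the hypotheses. It may not read their code, call them from inside later samplers, or rely on their being small circuits. Some restriction of this kind is to be expected: given witness encryption, there are reductions from SAT to learning that rely on the size of the hypothesis [16, 10].

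**Related work.** Adaptive reductions are known to collapse the Polynomial Hierarchy in several special cases:

- Brassard [7] treated one-way permutations.
- Bogdanov and Brzuska [5], repairing a claim of [2], treated functions whose preimage sizes can be verified in **AM**.
- Haitner, Mahmoody and Xiao [12] treated constant-round reductions to collision finding.

For general functions, Mahmoody and Xiao [19] showed that an adaptive reduction makes SAT checkable, which gives no constant-round proof system. See [22, Section 3.3] for a recent statement of the gap. Non-adaptive reductions to hitting set generators and to auxiliary-input primitives are studied in [14, 21]. Blanc, Koch, Strassle and Tan [4] prove **NP**-hardness for improper learners that are limited to few samples, which is outside our model.

To our knowledge, no constant-round proof system, classical or quantum, was previously derived from two-round reductions to inverting a general function.

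### 1.2. Barriers for Adaptive Reductions

Formal definitions appear in Section 2. A reduction is a classical probabilistic polynomial-time algorithm that is correct with every sufficiently accurate oracle. We write $n$ for the length of its input.

**Bounded adaptivity.** A reduction has $d$ *rounds* if it asks $d$ batches of polynomially many queries, where each batch may depend on the earlier answers.

**Theorem 1.** *Suppose that $L$ has a black-box reduction with $d=d(n)$ rounds to agnostic learning, or to inverting a polynomial-time auxiliary-input function. Then $L$ and its complement have two-message quantum Arthur–Merlin games in which Arthur runs in time $n^{O(d^4)}$. In particular, both are in $\mathbf{qqQAM}$ when $d$ is constant.*

*The same holds, with polynomial advice, for reductions to deciding an* **NP** *language on a samplable distribution.*

Thus even $n^{o(1)}$ rounds would give games for unsatisfiability that run in time $2^{n^{o(1)}}$.

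**Smooth reductions.** A reduction is *smooth* if each query, taken alone, is dominated up to a polynomial factor by some samplable distribution. That distribution may depend on the input, and the queries may be arbitrarily correlated. Every non-adaptive reduction is smooth, and so is every reduction whose queries are individually uniform.

**Theorem 2.** *Suppose that $L$ has a smooth black-box reduction, with any number of rounds, to agnostic learning or to inverting a polynomial-time auxiliary-input function. Then $L$ and its complement are in $\mathbf{qqQAM}$.*

*The same holds, with polynomial advice, for smooth reductions to deciding an* **NP** *language on a samplable distribution.*

### 1.3. Our Techniques

Consider a reduction with coins $r$ that makes $q$ adaptive queries to an inverter for $f:\{0,1\}^m\to\{0,1\}^*$. Let $G$ be the distribution of $f(U_m)$. Assume for now that each query is dominated by $K\cdot G$, and that the inverter returns a uniform preimage. A run with queries $y_1,\dots,y_q$ then has log-probability

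$$-|r|-qm-\sum_i\log G(y_i).$$

To show that accepting runs are likely, a prover must bound the numbers $G(y_i)$ from above.

**Why hiding fails.** The protocols of [6, 2] obtain such bounds by hiding the queries among decoys drawn from $G$. With adaptivity, a prover who supplied the first answers may recognize the later queries.

**Upper bounds from entropy.** We let the prover choose a *distribution* over complete runs, together with decoys. Let $Y$ be one of the queries and $Y'$ its decoy. Let $Z$ equal $Y$ with probability $1/K$ and $Y'$ otherwise. For every choice of distribution,

$$H(Z)\le \tfrac1K\,\mathbb E[-\log G(Y)]+\big(1-\tfrac1K\big)\,\mathbb E[-\log G(Y')].$$

So a lower bound on the entropy $H(Z)$, together with a lower bound on $\mathbb E\log G(Y')$, gives an upper bound on $\mathbb E\log G(Y)$. The prover attains equality by choosing $Y'$ so that $Z\sim G$.

The inequality does not depend on how $Y$ was generated. We can therefore sum it over all the queries, and errors do not grow from round to round. The result is a nonnegative combination of entropies whose maximum approximates the logarithm of the acceptance probability.

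**The quantum step.** All these entropies must refer to the same distribution, and the coin that selects $Y$ or $Y'$ must be independent of it. Arthur can enforce independence by checking that a register of coins is in the uniform superposition. This is the only use of quantum computation.

**Queries that are not dominated.** Following [6], we let the oracle refuse queries that the reduction asks too often. The refusal probabilities in a given round depend on the distribution of the earlier rounds. We certify that distribution recursively, which accounts for the dependence on $d$.

### 1.4. Organization

Section 2 defines the reductions. Section 3 introduces entropy programs and gives the quantum game for them. Section 4 constructs programs that certify probabilities, and Section 5 proves Theorems 1 and 2. Section 6 shows that, relative to an oracle, **coNP** does not reduce to entropy programs.

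## 2. Preliminaries

**Notation.** Logarithms are to base 2, $H$ is Shannon entropy, and $\Delta$ is statistical distance. We write $X\preceq K\cdot D$ if $\Pr[X=x]\le K\cdot D(x)$ for all $x$. The distribution $D$ conditioned on a set $E$ is $D|E$. The coins of a randomized circuit are uniform and independent of its input. Standard inequalities are collected in Appendix A.

**Quantum Arthur–Merlin games.** Arthur prepares EPR pairs and sends one half of each to Merlin. Merlin returns a quantum register, and Arthur applies a uniformly generated quantum circuit and accepts or rejects. The class $\mathbf{qqQAM}$ consists of the promise problems with a polynomial-time game of completeness $2/3$ and soundness $1/3$ [18]. In $\mathbf{qqQAM}/\mathrm{poly}$, Arthur also receives trusted classical advice that depends only on the input length.

### 2.1. Black-box reductions

An *oracle* $O$ assigns a function $O_C$, called a *table*, to each *descriptor* $C$. The query $(C,y)$ is answered by $O_C(y)$. Each of our three tasks gives every table a nonnegative *defect*.

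- **Learning.** Here $C$ is an ordinary Boolean circuit that samples a labeled example $(X,Y)$ with $Y\in\{0,1\}$. The defect is $\Pr[O_C(X)\ne Y]-\min_h\Pr[h(X)\ne Y]$, where $h$ ranges over all functions.
- **Inverting.** Here $\{f_C\}$ is a polynomial-time family and $C$ is the auxiliary input. The defect is the probability, over uniform $x$, that $O_C(f_C(x))$ is not a preimage of $f_C(x)$. Ordinary functions correspond to unary $C$.
- **Deciding on average.** Here $L'\in\mathbf{NP}$, the ensemble $\{\mathcal D_m\}$ is polynomial-time samplable, and $C=1^m$. The defect is $\Pr_{y\sim\mathcal D_m}[O_C(y)\ne L'(y)]$.

**Definition 2.1. (Black-box reduction)** *A black-box reduction from $L$ to one of these tasks consists of a probabilistic polynomial-time oracle algorithm $R$ and an inverse polynomial $\varepsilon$. An oracle is* legal *for $z$ if all its tables have defect at most $\varepsilon(|z|)$. We require $\Pr[R^O(z)=L(z)]\ge2/3$ for every $z$ and every oracle $O$ that is legal for $z$.*

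Demanding more of the oracle only enlarges the class of reductions. In particular, a legal learning table meets the PAC and agnostic guarantees for every concept class. Reductions that work with inverters of small success probability are also covered.

We assume that $R$ makes exactly $q=q(n)$ queries, in $d(n)\le q$ rounds, where $d$ is polynomial-time computable.

**Definition 2.2. (Smooth reduction)** *The reduction is* smooth *if there are a polynomial $K$ and a polynomial-time sampler $S$ with the following property. For every $z$, every legal oracle and every $i\le q$, the $i$-th query is within statistical distance $1/(1000q)$ of some random variable $Q\preceq K(|z|)\cdot S(z)$.*

## 3. Entropy Programs Have Quantum Arthur–Merlin Games

**Definition 3.1. (Entropy program)** *An entropy program $\Pi$ consists of a circuit that decides which strings $w\in\{0,1\}^m$ are* valid*, randomized circuits $g_1,\dots,g_t$, dyadic weights $\alpha_1,\dots,\alpha_t\ge0$, and a dyadic constant $c$. A random variable $W$ is valid if it only takes valid values. Its* score *is*

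$$\Pi(W)=c+\sum_j\alpha_jH(g_j(W)).$$

*The value $\mathrm{val}(\Pi)$ is the largest score of a valid $W$, or $-\infty$ if there is none. The* size *of $\Pi$ is its total number of inputs, gates and outputs, plus the total bit length of its numbers, plus $\sum_j\alpha_j$.*

An instance of the promise problem $\mathsf{GapEP}$ is a pair $(\Pi,1^s)$, where $\Pi$ has size at most $s$. In YES instances $\mathrm{val}(\Pi)\ge1$, and in NO instances $\mathrm{val}(\Pi)\le0$.

**Theorem 3.2.** $\mathsf{GapEP}\in\mathbf{qqQAM}$.

After its first step, the proof concerns the maximum output entropy of a classical channel. The corresponding problem for quantum channels is $\mathbf{qqQAM}$-complete [18], so the theorem is essentially a special case of that result. We include a direct proof.

*Proof.* By padding we may assume that $s$ is large.

**A single channel.** Let $a\in[s,2s]$ be a power of two. Add a constant circuit $g_0$ with weight $\alpha_0=a-\sum_{j\ge1}\alpha_j$. Let $g(w)$ choose $j$ with probability $\alpha_j/a$ and output $(j,g_j(w))$, padded to $\ell=\mathrm{poly}(s)$ bits. If $h_0$ is the entropy of $j$, then

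$$H(g(W))=h_0+(\Pi(W)-c)/a.$$

Put $\theta=h_0-c/a$ and $\gamma=1/a$. In a YES instance, some valid $W$ has $H(g(W))\ge\theta+\gamma$. In a NO instance, every valid $W$ has $H(g(W))\le\theta$.

**From entropy to uniformity.** Let $M=(s\ell a)^2$. Compute an integer $k$ between $M(\theta+\gamma/2)$ and $M(\theta+\gamma/2)+2$, and replace it by $0$ if it is negative. If $k>M\ell$, the instance is not a YES instance and Arthur rejects.

Call $\mathbf w=(w_1,\dots,w_M)$ valid if all its entries are. Let $\rho$ consist of coins for $M$ evaluations of $g$ and the seed $e$ of a pairwise independent hash function with $k$ output bits. Define

$$\pi(\mathbf w,\rho)=\big(e,\ e(g(w_1),\dots,g(w_M))\big)\in\{0,1\}^N,\qquad N=|e|+k.$$

Let $\rho$ be uniform and independent of $\mathbf W$.

- In a YES instance, let $\mathbf W$ consist of independent copies of $W$. By Fact A.4, $\pi(\mathbf W,\rho)$ is within $\beta=2^{-\Omega(s^2)}$ of uniform.
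- In a NO instance, subadditivity gives $H(\pi(\mathbf W,\rho))\le|e|+M\theta<N-2$ for every valid $\mathbf W$. By Fact A.2, the distance from uniform exceeds $1/N$.

**The game.** Arthur prepares $2^{-N/2}\sum_u|u\rangle|u\rangle$ and sends the second register. Merlin returns registers for $\mathbf w$ and $\rho$. Arthur XORs $\pi(\mathbf w,\rho)$ into the register he kept. He accepts if that register is zero, $\mathbf w$ is valid, and the $\rho$ register is all zeros after a Hadamard transform.

Write Merlin's strategy as an isometry $|u\rangle\mapsto\sum_{\mathbf w,\rho}|\mathbf w,\rho\rangle|\chi^u_{\mathbf w,\rho}\rangle$, where he keeps the last register. The part of the state that passes the first test is

$$\psi=2^{-N/2}\sum_{\mathbf w,\rho}|\mathbf w,\rho\rangle\,\big|\chi^{\pi(\mathbf w,\rho)}_{\mathbf w,\rho}\big\rangle .$$

For each $u$, the component of $\psi$ on which $\pi=u$ has squared norm at most $2^{-N}$. Arthur accepts with probability $\|\Gamma\psi\|^2$, where $\Gamma$ projects onto valid $\mathbf w$ and onto the uniform superposition of $\rho$.

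**Soundness.** Suppose $\Gamma\psi\ne0$, and let $\phi=\Gamma\psi/\|\Gamma\psi\|$. Measuring $\phi$ gives a valid $\mathbf W$ and an independent uniform $\rho$. Let $p$ be the distribution of $\pi(\mathbf W,\rho)$. Apply Cauchy–Schwarz separately for each value of $\pi$, and then Fact A.3. In a NO instance this gives

$$\|\Gamma\psi\|=\langle\phi,\psi\rangle\le\sum_u\sqrt{p(u)2^{-N}}\le\sqrt{1-1/N^2}.$$

**Completeness.** Let $P$ be the distribution of $(\mathbf W,\rho)$ chosen above for a YES instance, and let $p$ be the distribution of $\pi$ under $P$. When $p(u)>0$, Merlin maps $|u\rangle$ to

$$\sum_{\pi(\mathbf w,\rho)=u}\sqrt{P(\mathbf w,\rho)/p(u)}\;|\mathbf w,\rho\rangle|0\rangle .$$

These vectors are orthonormal. He maps the remaining $|u\rangle$ to orthonormal states whose private part is orthogonal to $|0\rangle$. The unit vector $\phi=\sum\sqrt{P(\mathbf w,\rho)}\,|\mathbf w,\rho\rangle|0\rangle$ lies in the range of $\Gamma$. Therefore

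$$\|\Gamma\psi\|\ge\langle\phi,\psi\rangle=\sum_u\sqrt{p(u)2^{-N}}\ge1-\beta .$$

Finally, Arthur runs $2N^2$ copies in parallel and accepts if all of them accept. The optimal acceptance probability of a quantum proof system with at most three messages is multiplicative under such repetition [17]. This gives soundness at most $e^{-2}$ and completeness $1-o(1)$. □

## 4. Certifying Probabilities by Entropy

The rest of the paper is classical. The programs in this section act on pairs $(x,a)$, where $a$ is auxiliary data.

**Definition 4.1. (Certificates)** *A program $\Pi$ is* sound *for a function $\varphi$ if $\Pi(X,A)\le\mathbb E\,\varphi(X)$ for every valid $(X,A)$. It is* $\delta$-tight *on $X$ if there is a jointly distributed $A$ such that $(X,A)$ is valid and $\Pi(X,A)\ge\mathbb E\,\varphi(X)-\delta$.*

*A $(K,\delta)$*-lower certificate *for a distribution $D$ is a program that is sound for $\varphi=\log D$ and $\delta$-tight on every $X\preceq K\cdot D$. A $(K,\delta)$*-upper certificate *is defined in the same way with $\varphi=-\log D$.*

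Soundness is required for all distributions, whether dominated or not. Scores are finite, so a pair $(x,a)$ that is valid for a lower certificate has $D(x)>0$.

We combine programs by adding their scores and requiring all their validity conditions. Each summand has its own auxiliary data and depends only on the distribution of its own pair. To prove tightness, we may therefore attach the auxiliary variables independently given $X$. Every program below can be constructed in time polynomial in its stated size.

**Lemma 4.2. (Uniform distributions)** *Let $D$ be uniform on a nonempty set $\Omega=\{x:\exists a\ V(x,a)=1\}$. Given the circuit $V$ and the number $|\Omega|$, one can construct a program of size $\mathrm{poly}(|V|,\log(1/\delta))$ that is a $(K,\delta)$-lower certificate for $D$ for every $K$.*

*Proof.* Use $V$ as the validity circuit, no entropy terms, and a constant between $-\log|\Omega|-\delta$ and $-\log|\Omega|$. □

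The next lemma plays the role of the lower bound protocol of Goldwasser and Sipser [11].

**Lemma 4.3. (Images)** *Let $g$ be a deterministic circuit with $\ell$ outputs, and let $G=g(D)$. A $(K,\delta/2)$-lower certificate $\Pi$ for $D$ of size $s$ yields a $(K,\delta)$-lower certificate for $G$ of size $(s+|g|)\cdot\mathrm{poly}(\ell/\delta)$.*

*Proof.* Let $M\in[2\ell/\delta,4\ell/\delta]$ be a power of two. The auxiliary data for $y$ are $M$ pairs $(x_i,a_i)$, each valid for $\Pi$ and satisfying $g(x_i)=y$. The score is

$$\frac1M\Big(H(X_1,\dots,X_M)-\ell+\sum_i\Pi(X_i,A_i)\Big).$$

For soundness, note that $H(X_1,\dots,X_M)\le\ell+\sum_iH(X_i\mid Y)$. Applying Fact A.1 within each preimage set gives

$$H(X_i\mid Y)+\mathbb E\log D(X_i)\le\mathbb E\log G(Y).\tag{1}$$

These bounds and the soundness of $\Pi$ show that the score is at most $\mathbb E\log G(Y)$.

For tightness, let $Y\preceq K\cdot G$. Given $Y$, draw the $X_i$ independently from $D|g^{-1}(Y)$. Then $X_i\preceq K\cdot D$, equality holds in (1), and $H(X_1,\dots,X_M)\ge\sum_iH(X_i\mid Y)$. The total loss is at most $\ell/M+\delta/2\le\delta$. □

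The following lemma replaces the hiding protocols of [6, 2].

**Lemma 4.4. (Upper from lower)** *Let $K\ge2$ be a power of two. A $(2,\delta/K)$-lower certificate $\Pi$ for $D$ of size $s$ yields a $(K,\delta)$-upper certificate for $D$ of size $s\cdot\mathrm{poly}(K)$.*

*Proof.* The auxiliary data for $x$ are a pair $(x',a')$ that is valid for $\Pi$. Let $Z$ be the output of the randomized circuit that returns $x$ with probability $1/K$ and $x'$ otherwise. The score is

$$K\cdot H(Z)+(K-1)\cdot\Pi(X',A').$$

The circuit's coins are independent of its input, so Fact A.1 gives

$$K\cdot H(Z)\le K\cdot\mathbb E[-\log D(Z)]=\mathbb E[-\log D(X)]+(K-1)\,\mathbb E[-\log D(X')].\tag{2}$$

The last expectation is finite, and $\Pi(X',A')\le\mathbb E\log D(X')$. This proves soundness.

For tightness, let $X$ have distribution $P\le K\cdot D$. Give $X'$ the distribution $(K\cdot D-P)/(K-1)$, which is at most $2D$. Then $Z\sim D$, so (2) is an equality. The loss is at most $(K-1)\delta/K$. □

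Let $J$ be a distribution on pairs $(v,t)$, and let $G$ be its marginal on $v$. A *posterior oracle* for $J$ answers a call $v$ with a fresh sample from $J(\cdot\mid v)$. Its behavior when $G(v)=0$ is arbitrary.

**Lemma 4.5. (Adaptive runs)** *Suppose that an algorithm starts from a state $\sigma\sim D$ and makes $p$ calls to a posterior oracle for $J$. The call $v_i$ is computed from $\sigma$ and the earlier answers $t_1,\dots,t_{i-1}$ by a deterministic circuit of size at most $s$. Let $T$ be the distribution of the transcript $(\sigma,t_1,\dots,t_p)$.*

*Put $\delta'=\delta/(3p)$. Suppose we have $(K,\delta')$-lower certificates for $D$ and $J$, and a $(K,\delta')$-upper certificate for $G$, each of size at most $s$. Then there is a program of size $s\cdot\mathrm{poly}(p)$, apart from the circuits computing the calls, that is sound for $\log T$. It is $\delta$-tight on every random transcript that satisfies*

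$$\sigma\preceq K\cdot D\quad\text{and}\quad(v_i,t_i)\preceq K\cdot J\ \text{ for all }i.\tag{3}$$

*If the circuits computing the calls have size $b$, the total size is $s\cdot\mathrm{poly}(p,b)$.*

*Proof.* Apply the certificate for $D$ to $\sigma$, the certificate for $J$ to each $(v_i,t_i)$, and the certificate for $G$ to each $v_i$. Add these $2p+1$ programs. Each constituent circuit recomputes the call it needs, which gives the size bound.

On a valid input every $J(v_i,t_i)$ is positive, so

$$\log T(\sigma,t_1,\dots,t_p)=\log D(\sigma)+\sum_i\big(\log J(v_i,t_i)-\log G(v_i)\big).$$

Soundness follows by taking expectations. Condition (3) implies $v_i\preceq K\cdot G$, so each summand is $\delta'$-tight. □

**Lemma 4.6. (Acceptance probability)** *Let $\Pi$ be sound for $\log T$, and let $\mathrm{Acc}$ be a set decided by a circuit. Define $\Pi^*$ by adding $H(X)$ to the score and requiring $x\in\mathrm{Acc}$. Then $\mathrm{val}(\Pi^*)\le\log T(\mathrm{Acc})$. If $\Pi$ is $\delta$-tight on $T|E$ for some $E\subseteq\mathrm{Acc}$, then $\mathrm{val}(\Pi^*)\ge\log T(E)-\delta$.*

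*Proof.* These are the inequality and the equality case of Fact A.1. □

## 5. Adaptive Reductions to Learning and Inverting

Fix a reduction $R$ and an input $z$ of length $n$. We will construct a program $\Pi^*$ such that

$$z\in L\ \Rightarrow\ \mathrm{val}(\Pi^*)\ge\log0.65-\tfrac18>-\tfrac34,\qquad z\notin L\ \Rightarrow\ \mathrm{val}(\Pi^*)\le\log0.35<-\tfrac54.\tag{4}$$

Doubling its score and adding $5/2$ gives an instance of $\mathsf{GapEP}$, and Theorem 3.2 then gives a game for $L$. Negating the output of $R$ gives a game for the complement.

We first put the three tasks in a common form. We then treat smooth reductions, and finally reductions of bounded adaptivity.

### 5.1. A common form for the three tasks

For each task we define a set $\Omega$ and a polynomial-time map $\mathrm{out}(C,\omega)=(y,t)$. Only descriptors that $R$ has time to write are relevant.

- **Learning.** The set $\Omega$ contains all strings of a sufficient polynomial length. The output is the labeled example $C(\omega)$.
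- **Inverting.** The set $\Omega$ is as above. The output is $(f_C(x),x)$, where $x$ is the prefix of $\omega$ of the appropriate length.
- **Deciding on average.** For each relevant $m$, the string $\omega$ contains a seed $u_m$ for $\mathcal D_m$ and a bit $b_m$. Let $y_m$ be the sample generated by $u_m$. We put $\omega$ in $\Omega$ if $y_m\in L'$ whenever $b_m=1$, and we set $\mathrm{out}(1^m,\omega)=(y_m,b_m)$.

In all three cases, membership in $\Omega$ has polynomial-size witnesses. In the first two, $|\Omega|$ is known. In the third, $|\Omega|$ depends only on $n$, and it serves as the advice.

Let $F_C$ be the distribution of $\mathrm{out}(C,\omega)$ for uniform $\omega\in\Omega$. Call a randomized oracle *$\eta$-faithful* if it behaves as follows, using fresh coins for each call.

1. On a call $(C,y)$, it returns $\bot$ with some probability that depends only on $(C,y)$. This probability is $1$ if $y$ cannot occur under $F_C$.
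2. Otherwise it returns a sample of $F_C(\cdot\mid y)$.
3. For every $C$, it returns $\bot$ with probability at most $\eta$ when $y$ is drawn from $F_C$.

**Lemma 5.1.** *There are a polynomial $k$, a polynomially bounded power of two $1/\eta$, and a polynomial-time algorithm $\hat R$ with the following properties. The algorithm simulates $R$, replacing each query by $k$ parallel calls on that same query. With any $\eta$-faithful oracle, the simulated run is within distance $1/(1000q)$ of a run of $R$ with a random legal oracle that is independent of $R$'s coins.*

*Proof.* Take $k$ odd. The algorithm computes an answer from the $k$ replies as described below, using a default answer if any reply is $\bot$. If $R$ repeats a query, $\hat R$ still makes the calls but reuses its earlier answer.

Equivalently, we may fill in every table in advance by this procedure, independently for distinct descriptors. We bound the expected defect of a table.

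*Inverting.* Answer with the first reply. The expected defect is at most $k\eta$.

*Learning.* As in [3], answer with the majority label. Suppose first that there are no refusals, and let $\beta=|2\Pr[Y=1\mid X=y]-1|$. By Hoeffding's inequality, the expected excess error at $y$ is at most $\beta e^{-k\beta^2/2}\le1/\sqrt k$. Refusals add at most $k\eta$.

*Deciding on average.* Answer $1$ if some reply is $1$. A reply other than $\bot$ is a fair bit when $y\in L'$, and is $0$ otherwise. The $y$-marginal of $F_{1^m}$ is at least $\mathcal D_m/2$. So the expected defect is at most $2^{-k}+2k\eta$.

Choose $k$ and $\eta$ so that $1/\sqrt k+2k\eta\le\varepsilon/(1000q^2)$. By Markov's inequality, each table has defect above $\varepsilon$ with probability at most $1/(1000q^2)$. Replace each such table, and each table that cannot be queried, by one of defect zero. The resulting oracle is legal.

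When $R$ first uses a descriptor, its table is independent of the run so far. Hence the run meets a replaced table with probability at most $1/(1000q)$. □

We now build a faithful oracle from an arbitrary distribution $S$ on queries. Define $J[S]$ by the following experiment.

1. Draw $(C,y)\sim S$.
2. With probability $\eta/2$, output $((C,y),\bot)$.
3. Otherwise draw $(y',t)\sim F_C$ and output $((C,y'),t)$.

Let $G[S]$ be the marginal of $J[S]$ on queries. Both distributions are linear in $S$. Let $O[S]$ be the posterior oracle for $J[S]$. On a call $(C,y)$ of probability zero under $G[S]$, it samples $F_C(\cdot\mid y)$ if that is defined, and returns $\bot$ otherwise.

**Lemma 5.2.** *The oracle $O[S]$ is $\eta$-faithful, and $S\preceq(2/\eta)\cdot G[S]$.*

*Proof.* The domination follows from Step 2. Any reply other than $\bot$ has distribution $F_C(\cdot\mid y)$.

If $C$ never occurs under $S$, then no $y$ drawn from $F_C$ is refused. Otherwise, let $S_C$ be the distribution of $y$ given $C$ under $S$, and write $F_C(y)$ for the $y$-marginal of $F_C$. Summing over the support of that marginal, the refusal probability is

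$$\sum_yF_C(y)\cdot\frac{(\eta/2)S_C(y)}{(1-\eta/2)F_C(y)+(\eta/2)S_C(y)}\le\frac{\eta/2}{1-\eta/2}\le\eta.\qquad\square$$

Thus, for every $S$, the algorithm $\hat R$ with oracle $O[S]$ decides $z$ correctly with probability at least $2/3-1/1000>0.665$.

### 5.2. Proof of Theorem 2

Let $S=S(z)$ and $K$ be as in Definition 2.2. Put $J=J[S]$ and $G=G[S]$. Let $T$ be the transcript distribution of $\hat R$ with oracle $O[S]$, where the initial state consists of the uniform coins of $R$.

Both $J$ and $G$ are efficient images of the uniform distribution on $\Omega\times\{0,1\}^{\mathrm{poly}(n)}$. Lemmas 4.2–4.4 therefore supply all the certificates required by Lemma 4.5. Apply that lemma with $\delta=1/8$ and with domination parameter the least power of two above $8K/\eta$. We obtain a polynomial-size program $\Pi$ that is sound for $\log T$.

Let $\Pi^*$ be the program of Lemma 4.6 for the set of accepting transcripts. If $z\notin L$, its value is at most $\log0.35$.

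Suppose that $z\in L$, and let $Q_i$ be the distribution of the $i$-th query of $R$ under $T$. Domination is preserved by averaging over legal oracles. So by smoothness and Lemma 5.1, $Q_i$ is within $1/(500q)$ of a distribution that is at most $K\cdot S$.

Let $B_i=\{v:Q_i(v)>2K\cdot S(v)\}$. Then

$$Q_i(B_i)\le K\cdot S(B_i)+\frac1{500q}\le\frac{Q_i(B_i)}2+\frac1{500q},$$

and so $Q_i(B_i)\le1/(250q)$. Let $E$ be the event that the run accepts and that, for every $i$, the $i$-th query lies outside $B_i$. We have $T(E)\ge0.665-0.004>0.65$.

Under $T|E$, the initial state is dominated by twice the uniform distribution. Each call-and-reply pair takes a given value $(v,t)$ with probability at most

$$2\cdot2K\cdot S(v)\cdot J(t\mid v)\le(8K/\eta)\cdot J(v,t),$$

by Lemma 5.2. Hence (3) holds and $\Pi$ is $(1/8)$-tight on $T|E$. Lemma 4.6 gives (4). □

### 5.3. Proof of Theorem 1

By adding dummy calls, assume that $\hat R$ makes exactly $p$ calls in each of its $d$ rounds, where $p=\mathrm{poly}(n)$ is a power of two. Let $\kappa$ be the largest power of two that is at most $\eta/(1000dp^2)$, and put $\lambda_j=\kappa^{j-1}$.

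**A layered run.** We define a run of $\hat R$ that uses a different oracle in each round. Suppose that the oracles for rounds $1,\dots,j-1$ have been defined. They determine the distribution $Q_{j,i}$ of the $i$-th call in round $j$. Let $\bar Q_j$ be the average of the $Q_{j,i}$ over $i$, and set

$$S_1=\bar Q_1,\qquad S_j=(1-\lambda_j)S_{j-1}+\lambda_j\bar Q_j .$$

Round $j$ is answered by $O[S_j]$. Write $J_j=J[S_j]$ and $G_j=G[S_j]$. By Lemma 5.2,

$$Q_{j,i}\preceq\frac{2p}{\eta\lambda_j}\cdot G_j.\tag{5}$$

The guarantee of the reduction concerns a single oracle, so we must compare the layered run with such a run.

**Claim 5.3.** *The layered run is within statistical distance $0.008$ of the run in which $O[S_d]$ answers every round.*

*Proof.* Fix $j<d$. By linearity, $J_d=(1-\mu)J_j+\mu J'$ for some distribution $J'$ with query marginal $G'$, where

$$\mu\le\sum_{j'>j}\lambda_{j'}\le2\kappa\lambda_j\le\tfrac12 .$$

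Let $v$ satisfy $G_j(v)>0$. Then $J_d(\cdot\mid v)$ is a mixture in which $J_j(\cdot\mid v)$ has weight $1-\mu G'(v)/G_d(v)$. The two replies to $v$ can therefore be coupled so that they differ with probability at most $\mu G'(v)/G_d(v)$.

By (5) and $G_j\le2G_d$, the average of this quantity over $v\sim Q_{j,i}$ is at most

$$\frac{4p}{\eta\lambda_j}\sum_v\mu G'(v)\le\frac{8p\kappa}{\eta}.$$

Couple the two runs until their first differing reply. A union bound over the calls of the layered run gives distance at most $8dp^2\kappa/\eta\le0.008$. □

So the layered run decides $z$ correctly with probability greater than $0.65$. It remains to certify its distribution.

Let $\sigma_1=(r,\omega,r')$, where $r$ is the coin string of $R$, the string $\omega$ is uniform in $\Omega$, and $r'$ consists of polynomially many further coins. The run ignores $\omega$ and $r'$. Let $\sigma_{j+1}$ be $\sigma_j$ followed by the replies in round $j$, and let $T_j$ be the distribution of $\sigma_j$.

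**Claim 5.4.** *The distributions $J_j$ and $G_j$ are images of $T_j$ under deterministic circuits that can be constructed in time $\mathrm{poly}(n)$.*

*Proof.* The state $\sigma_j$ determines all calls in rounds $1,\dots,j$, and $(\omega,r')$ is independent of these calls. Use $r'$ to select a round with the weights that define $S_j$, and to select a uniform call in that round. This gives a sample of $S_j$. Use further bits of $r'$, together with $\omega$, to complete the experiment that defines $J[S_j]$. All the selection probabilities are dyadic, so the sampling is exact. □

Let $B=2p/(\eta\lambda_d)$. This is a power of two, and $B=n^{O(d)}$. Define

$$K_{d+1}=2,\quad\delta_{d+1}=\tfrac18,\qquad K_j=B\cdot K_{j+1},\quad\delta_j=\frac{\delta_{j+1}}{6pK_j}\quad(1\le j\le d).$$

**Claim 5.5.** *A $(K_j,\delta_j)$-lower certificate for $T_j$ of size $s$ yields a $(K_{j+1},\delta_{j+1})$-lower certificate for $T_{j+1}$ of size $s\cdot\mathrm{poly}(n,K_j,1/\delta_j)$.*

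*Proof.* Put $\delta'=\delta_{j+1}/(3p)=2K_j\delta_j$. By Claim 5.4 and Lemma 4.3, we get $(K_j,2\delta_j)$-lower certificates for $J_j$ and $G_j$. Since $2\delta_j=\delta'/K_j$, Lemma 4.4 gives a $(K_j,\delta')$-upper certificate for $G_j$.

Apply Lemma 4.5 to round $j$, with initial distribution $T_j$. The resulting program is sound for $\log T_{j+1}$.

Now let $X\preceq K_{j+1}\cdot T_{j+1}$. Its prefix $\sigma_j$ is dominated by $K_{j+1}\cdot T_j$. By (5), each of its call-and-reply pairs in round $j$ is dominated by $K_{j+1}B\cdot J_j=K_j\cdot J_j$. Thus (3) holds, and the program is $\delta_{j+1}$-tight on $X$.

Each of the lemmas used multiplies the size by at most $\mathrm{poly}(n,K_j,1/\delta_j)$. □

Lemma 4.2 gives the certificate for $T_1$. For every $j$ we have $K_j=n^{O(d^2)}$ and $1/\delta_j=n^{O(d^3)}$. Applying Claim 5.5 $d$ times therefore gives a $(2,1/8)$-lower certificate for $T_{d+1}$ of size $n^{O(d^4)}$.

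Apply Lemma 4.6 with $E=\mathrm{Acc}$, the set of accepting transcripts. If $z\in L$, then $T_{d+1}(E)\ge0.65$, so $T_{d+1}|E\preceq2\cdot T_{d+1}$ and the certificate is tight on it. If $z\notin L$, then $T_{d+1}(\mathrm{Acc})\le0.35$. This proves (4), and with it the theorem. □

### 5.4. Consequences for NP

**Corollary 5.6.** *Suppose that an* **NP***-complete language has a black-box reduction that is smooth or has constantly many rounds.*

1. *If the reduction is to PAC learning, to agnostic learning, or to inverting a polynomial-time function with or without auxiliary input, then $\mathbf{coNP}\subseteq\mathbf{qqQAM}$.*
2. *If the reduction is to deciding an* **NP** *language on a samplable distribution, then $\mathbf{coNP}\subseteq\mathbf{qqQAM}/\mathrm{poly}$.*

*Proof.* Apply Theorem 1 or Theorem 2. Both classes are closed under Karp reductions. □

**Corollary 5.7.** *Suppose that an* **NP***-complete language $L$ has a random-self-reduction with success probability $3/4$ and any polynomial number $q$ of adaptive queries. Suppose also that, when the answers are correct, the $i$-th query has a distribution that depends only on $n$ and $i$ and is samplable in polynomial time. Then $\mathbf{coNP}\subseteq\mathbf{qqQAM}/\mathrm{poly}$.*

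*Proof.* Let $\mathcal D_n$ be the average of the $q$ query distributions, and put $\varepsilon=1/(1000q^2)$. An oracle with error at most $\varepsilon$ on $\mathcal D_n$ changes the run with probability at most $q\varepsilon=1/(1000q)$. The self-reduction is therefore a smooth black-box reduction to deciding $L$ on $\{\mathcal D_n\}$, with $K=q$. □

## 6. Entropy Programs and coNP

Our proofs give a classical conclusion before Theorem 3.2 is applied. Under the first hypothesis of Corollary 5.6, unsatisfiability Karp-reduces to $\mathsf{GapEP}$. We finish by showing that this conclusion has no unconditional relativizing proof, whatever the power of quantum games turns out to be.

**Proposition 6.1.** *There is an oracle $\mathcal O$ and a language in $\mathbf{coNP}^{\mathcal O}$ that has no polynomial-time Karp reduction to $\mathsf{GapEP}$, even when the reduction and the circuits of the program may query $\mathcal O$.*

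*Proof.* The language consists of the strings $1^n$ such that $\mathcal O$ contains no string of length $n$. We defeat the reductions one at a time.

Choose $n$ large and beyond all lengths fixed so far. Run the next reduction on $1^n$ with the current finite oracle, obtaining a program $\Pi$. If the output is not a YES instance, the reduction already fails.

Otherwise fix a valid $W$ with score at least $1$. A uniform string $u\in\{0,1\}^n$ is queried by the reduction, or by some circuit of $\Pi$ on input $W$, with probability at most $\mathrm{poly}(n)/2^n$. So there is a $u$ that the reduction does not query, and that the circuits query with probability at most $2^{-n/2}$.

Add $u$ to the oracle, and condition $W$ on remaining valid. The reduction still outputs $\Pi$. Each $g_j(W)$ moves by $O(2^{-n/2})$ in statistical distance, so by Fact A.2 the score changes by $o(1)$. Thus $\mathrm{val}(\Pi)>0$, although $1^n$ is no longer in the language.

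In either case, fix the oracle on all lengths that the reduction or its program can query, and continue with the next reduction. □

## A. Standard Inequalities

**Fact A.1. (Gibbs' inequality)** *If $D$ is a distribution and $X$ takes values in a set $E$, then $H(X)+\mathbb E\log D(X)\le\log D(E)$. Equality holds when $X\sim D|E$.*

**Fact A.2. (Continuity of entropy)** *If $X$ and $Y$ take values in $\{0,1\}^N$ and $\Delta(X,Y)\le\delta\le1/2$, then $|H(X)-H(Y)|\le\delta N+H_2(\delta)$, where $H_2$ is the binary entropy function.*

**Fact A.3.** *For any distributions $P$ and $Q$,*

$$1-\Delta(P,Q)\le\sum_u\sqrt{P(u)Q(u)}\le\sqrt{1-\Delta(P,Q)^2}.$$

**Fact A.4. (Extracting Shannon entropy)** *Let $Y_1,\dots,Y_M$ be independent copies of an $\ell$-bit random variable $Y$, and let $0<\gamma\le1$. Let $e$ be the uniform seed of a pairwise independent hash function with $k\le M(H(Y)-\gamma)$ output bits. Then $(e,e(Y_1,\dots,Y_M))$ is within $2\cdot2^{-\Omega(M\gamma^2/\ell^2)}$ of uniform.*

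*Proof.* By [15, Theorem 1], the tuple $(Y_1,\dots,Y_M)$ is within $2^{-\Omega(M\gamma^2/\ell^2)}$ of a distribution with min-entropy at least $M(H(Y)-\gamma/2)$. The leftover hash lemma [13] adds an error of at most $2^{-M\gamma/4}$. □
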